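# On Exact Out-of-Sample Dynamics and Horizon-Free Regret in Stochastic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-based stochastic dynamic programming (SDP) can perform arbitrarily badly out of sample over long horizons, even when only the objective is uncertain. We show that this failure can be removed by changing how the policy is executed, without solving the dynamic program again. Each new observation is matched to a decision by optimal transport against the pool of earlier observations. The state path then has exactly its in-sample distribution, over the infinite horizon, for every true distribution and every sample size. No other implementation with this property has lower expected cost. When costs are concave in an $m$-dimensional noise with $a>2$ moments, the expected regret is at most the scale of the optimal value times $O(N^{-\min\{2/m,\,1/2-1/a\}})$, with an extra logarithm if the two exponents coincide. There is no other dependence on the discount factor, the state space, or the constraints, and the exponent is minimax optimal. On the same class, the usual SDP and model predictive control (MPC) policies have infinite worst-case regret for every $N$. We also determine exactly when the usual SDP policy diverges on a revenue optimization problem. It does so even for normally distributed prices.

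**Key words:** Sample average approximation, stochastic dynamic programming, model predictive control, optimal transport, minimax regret.

## 1. Introduction

A stochastic control problem with an unknown noise distribution is commonly solved by giving equal probability to $N$ samples and applying stochastic dynamic programming (SDP). The resulting policy is simulated on the samples to assess its behaviour. It is then executed by *feedback*: each new observation is inserted into its decision rule. Small errors in the distribution now change the transition probabilities at every stage, so over a long horizon the simulation may say little about what follows.

Keehan, Philpott, and Anderson (2025) showed how serious this can be. They compare SDP with a form of model predictive control (MPC) that plans against the sample mean. They single out problems in which the noise enters only the objective and does so concavely, as prices do. In one such problem a merchant sells an inventory at exponentially distributed prices. For every $N\ge2$, the expected revenue of SDP tends to $-\infty$ as the discount factor tends to $1$, while that of MPC stays bounded. MPC, however, does not become optimal as data accumulate. They suggest that updating the SDP policy with new observations may help, but note that repeated solution is impractical.

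The statistical theory of SDP does not resolve this difficulty. The error bounds of Shapiro and Cheng (2021) deteriorate as the discount factor approaches $1$. The limit theorems of Chen, Isik, and Milz (2026) and the regret rates of Wang, Blanchet, and Glynn (2026) hold the discount factor fixed. This leaves the question:

> *Can a policy computed once from $N$ samples be made to behave out of sample as it does in sample, however long the horizon?*

We show that under objective uncertainty it can, and that the agreement in the dynamics is exact. At each stage we solve a transportation problem between the observations collected so far and the decisions that the policy makes in sample. We then take the decision assigned to the newest observation. The state path has precisely its in-sample law, whatever the true distribution. Thus chance constraints on the states, expected storage costs, and distributions of waiting times all carry over without error.

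Exactness turns the multistage statistical problem into a single-stage one, and this leads to our main performance result. If the optimal value grows at most quadratically with the size of the noise, then SDP executed by matching has a regret bound that does not involve the horizon. We prove a lower bound with the same exponent for all methods, including those that re-solve at every stage. We need no convexity in the state, mixing condition, or constraint qualification. When the noise enters the transitions, no method has such a bound.

The construction draws on several earlier ideas. The independence of sequential ranks is classical (Barndorff-Nielsen 1963) and underlies the exact validity of online conformal prediction (Vovk 2002). Optimal transport supplies distribution-free multivariate ranks (Hallin et al. 2021). In mechanism design, Hartline, Kleinberg, and Malekian (2011) preserve a distribution by matching an agent together with freshly drawn replicas. Chiong, Galichon, and Shum (2016) express the cost of given choice probabilities in a dynamic program as a transport problem. Closest in purpose are Goldenshluger and Zeevi (2022), who use a rank-based rule for optimal stopping with an unknown distribution. Our contribution is a state-dependent matching that implements any policy from a single reused pool, together with its optimality and the resulting minimax theory.

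Section 2 formulates the problem. Section 3 introduces matching and establishes its exactness and optimality. Section 4 gives the regret bounds and two examples. In Section 5 we return to the revenue problem and characterise the divergence of feedback SDP, which confirms a suggestion of Keehan et al. (2025) about lognormal prices. Section 6 is a discussion, and the appendices contain the proofs.

## 2. Stochastic Optimal Control With Objective Uncertainty

States lie in a set $\mathcal X$ and noise vectors in $\mathbb R^m$. Superscripts on these index stages, and $X^t=(x^1,\dots,x^t)$ is the state history. We write $|\cdot|$ for the Euclidean norm, $\|Q\|=(\mathbb E_Q|\xi|^2)^{1/2}$, and $\mathcal P_2$ for the distributions on $\mathbb R^m$ with $\|Q\|<\infty$.

Given the initial state $x^1$, a *policy* chooses $x^{t+1}$ as a measurable function of $\xi^1,\dots,\xi^t$ and of independent randomisation. We study

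$$
\text{minimize}\quad \mathbb E\Big[\sum_{t=1}^\infty\beta^{t-1}\varphi(x^t,x^{t+1},\xi^t)\Big]\quad\text{subject to}\quad \operatorname{law}(x^1,x^2,\dots)\in\mathcal L. \tag{SOC}
$$

Here $\beta\in(0,1)$, and $\mathcal L$ is an arbitrary nonempty set of laws of paths starting at $x^1$. The term *objective uncertainty* refers to the absence of the noise from the constraint.

In the *standard case*, $\mathcal L$ consists of all laws under which $x^{t+1}\in\mathcal Y(x^t)$ for every $t$, where $\mathcal Y$ is continuous with nonempty compact values. Other choices of $\mathcal L$ impose chance, expectation, or risk constraints on the path.

**Assumption 1.**

1. The set $\mathcal X$ is a compact metric space.
2. The vectors $\xi^1,\xi^2,\dots$ are independent with common distribution $P\in\mathcal P_2$.
3. The function $\varphi$ is continuous, and $|\varphi(x,y,\xi)|\le b(1+|\xi|^2)$ for some $b$.

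Neither $b$ nor the size of $\mathcal X$ appears in our bounds. Let $V(Q)$ be the optimal value of (SOC) when the noise has distribution $Q$.

### 2.1. Data-Driven Policies

Let $P_N$ be the empirical distribution of $N$ independent samples from $P$, and let $\mu_N$ be its mean. In the standard case, a model $Q$ determines a cost-to-go function through

$$
V_Q(x)=\mathbb E_Q\Big[\min_{y\in\mathcal Y(x)}\{\varphi(x,y,\xi)+\beta V_Q(y)\}\Big].
$$

Its feedback policy chooses a minimizer at the current state and the observed noise. *Feedback SDP* takes $Q=P_N$, and *MPC* takes $Q$ to be the point mass at $\mu_N$.

The *expected regret* of a method is its expected cost under $P$ minus $V(P)$. The expectation includes the samples.

## 3. Connections With Optimal Transport

For a state $x$, a distribution $\nu$ on $\mathcal X$, and $Q\in\mathcal P_2$, define

$$
\tau(x,\nu,Q)=\min\Big\{\int\varphi(x,y,\xi)\,d\lambda(y,\xi):\ \lambda\text{ has marginals }\nu\text{ and }Q\Big\}. \tag{1}
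$$

The feasible set is compact and the objective is continuous on it. We fix a Borel selection of optimal couplings, which exists by the standard measurable selection theorem.

For a path law $\kappa$, let $\kappa_t=\kappa_t(\cdot\mid X^t)$ be the conditional distribution of $x^{t+1}$, and set

$$
J(\kappa,Q)=\sum_{t=1}^\infty\beta^{t-1}\,\mathbb E_\kappa\big[\tau(x^t,\kappa_t,Q)\big].
$$

**Proposition 1.** *Let Assumption 1 hold. When the noise has distribution $Q\in\mathcal P_2$, the least cost of a policy with path law $\kappa$ is $J(\kappa,Q)$. Hence $V(Q)=\inf_{\kappa\in\mathcal L}J(\kappa,Q)$.*

In this formulation $Q$ affects the costs but not the dynamics. It seems that one must know $Q$ to produce the law $\kappa$. The next construction shows otherwise.

**Definition 1.** Let $\zeta_1,\dots,\zeta_M$ be a *pool* of $M\ge0$ independent samples from $P$. Put $\zeta_{M+t}=\xi^t$, and let $R_n$ be the empirical distribution of $\zeta_1,\dots,\zeta_n$. The *matched implementation* of $\kappa$ does the following at stage $t$:

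1. Observe $\xi^t$ and add it to the pool.
2. Find the optimal coupling $\lambda$ for $\tau(x^t,\kappa_t,R_{M+t})$.
3. Draw $x^{t+1}$ from the conditional distribution $\lambda(\cdot\mid\xi=\xi^t)$.

Step 2 sees only the empirical distribution of the pool, so it does not know which observation is the newest.

When $\kappa$ is the in-sample path law of a deterministic SDP policy, $\kappa_t$ has at most $N$ atoms and step 2 is a finite transportation problem. If the noise is a single price and the cost is linear in it, the problem is solved by sorting. One computes the randomised relative rank of the current price in the pool, and gives the SDP decision rule the sample having that relative rank.

**Theorem 1.** *Let Assumption 1 hold, and fix $\kappa$ and $M\ge0$. The following statements hold for every $P\in\mathcal P_2$.*

1. *Under the matched implementation, the path $(x^1,x^2,\dots)$ has law $\kappa$.*
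2. *Its expected cost at stage $t$ is $\mathbb E[\tau(x^t,\kappa_t,R_{M+t})]$, where $X^t$ and $R_{M+t}$ are independent. Its expected total cost is at most $\mathbb E[J(\kappa,R_{M+1})]$.*
3. *Consider any other policy that may use the same pool, and whose path has law $\kappa$ for every finitely supported noise distribution. Under $P$, its expected cost at each stage is at least that of the matched implementation.*

The reason for part 1 is that the state history never acquires information about the unordered pool. The pool can therefore be reused indefinitely. Part 3 says that one implementation is best for all true distributions simultaneously.

## 4. Out-of-Sample Performance

Given $2N-1$ samples, *matched SDP* uses the first $N$ to solve (SOC) with $P_N$ in place of $P$. It then applies the matched implementation to the in-sample path law of the solution, with the other $N-1$ samples as the pool.

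We allow an optimization error $\delta$. That is, the solution may be any policy, chosen measurably from the samples, that is feasible under $P_N$ and has in-sample cost at most $V(P_N)+\delta$.

**Assumption 2.** Assumption 1 holds, the mapping $\xi\mapsto\varphi(x,y,\xi)$ is concave for all $x,y$, and

$$
|V(Q)|\le K(1+\|Q\|^2)\qquad\forall Q\in\mathcal P_2. \tag{2}
$$

Concavity is the condition in Proposition 1 of Keehan et al. (2025). Inequality (2) only fixes the scale of the optimal value at the initial state, and it always holds with $K=b/(1-\beta)$. In transient problems $K$ can be independent of $\beta$, even though poor policies incur costs of order $1/(1-\beta)$.

For $a>2$, set

$$
\theta=\min\Big\{\frac2m,\ \frac12-\frac1a\Big\},\qquad
\varepsilon_N=\begin{cases}N^{-\theta}\log(2N)&\text{if }\frac2m=\frac12-\frac1a,\\ N^{-\theta}&\text{otherwise.}\end{cases}
$$

**Theorem 2.** *Let Assumption 2 hold, let $\mathbb E_P|\xi|^a\le1$ for some $a>2$, and let $0\le\delta\le K$. For every $N\ge1$, conditionally on the first $N$ samples, the path law of matched SDP belongs to $\mathcal L$. Its expected regret is at most*

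$$
\delta+CK\varepsilon_N,
$$

*where $C$ depends only on $m$ and $a$.*

The moment bound is a normalisation. If $\mathbb E_P|\xi|^a\le s^a$ with $s\ge1$, rescaling the noise replaces $K$ by $Ks^2$. The method itself uses neither $a$ nor $K$.

**Theorem 3.** *For each $m\ge1$ and $a>2$ there is a constant $c>0$ with the following property. For every $N$ there is a standard problem with finitely many states, with costs affine in $\xi$, and satisfying Assumption 2 with $K=1$, on which every method has expected regret at least $cN^{-\theta}$ for some $P$ with $\mathbb E_P|\xi|^a\le1$. The method may use $2N-1$ samples and all subsequent observations in any way.*

Thus matched SDP is minimax optimal up to a constant, except for a logarithm when the two exponents coincide. Since the lower bound uses only standard problems, arbitrary constraints on the path law can be met exactly at no cost in the rate.

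Section 5 shows that feedback SDP and MPC both have infinite worst-case expected regret on this class, already for $m=1$. In higher dimensions, feedback SDP can fail with bounded noise and for every realisation of the samples.

**Example 1.** Let $P$ be uniform on the unit sphere in $\mathbb R^6$. Fix $N$ and $h\in(0,1)$, and put $v=h/N$ and $k=h^2/(2N^2)$. At stage 1 a merchant either quits at no cost, or pays $k$ and chooses a unit vector $\omega$. At each later stage the merchant either pays $k$ and waits, or sells for $v(\omega\cdot\xi-1+h)$ and stops.

The sale value is at most $Z=v|\xi|$, and $(Z-r)_+\le Z^2/(4r)$ for $r>0$. Lemma 4 in Appendix D, with $r=\|Q\|^2/2$, therefore gives (2) with $K=1$.

Let $q=P(\omega\cdot\xi\ge1-h)$, which is $O(h^{5/2})$, and take $1-\beta=\min\{q,1/(4N)\}$. In sample, choosing $\omega$ to be the first sample and waiting for that sample to recur costs at most
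$$kN-vh\big(1-N(1-\beta)\big)\le-vh/4.$$
Feedback SDP therefore chooses an $\omega$ with $k+\beta V_{P_N}(\omega)<0$, and then sells only when the sale value is positive. Out of sample this has probability at most $q$ per stage, so its cost is at least
$$\frac{k}{1-\beta(1-q)}-vh\ \ge\ \frac{k}{2q}-1 .$$
This tends to infinity as $h\to0$, while $V(P)\le0$. By Theorem 2, executing the same SDP solution by matching gives expected regret $O(N^{-1/3})$, uniformly in $h$. ∎

The next example shows that objective uncertainty is essential.

**Example 2.** Let $\bar\xi$ be the projection of a scalar noise onto $[-1,1]$, and let $\mu$ be its mean. At stage 1 the controller permanently fixes a rate $w\in[-1,1]$, and a stock is set to $z^2=0$. For $t\ge2$ the stock follows
$$z^{t+1}=\beta z^t+(1-\beta)(\bar\xi^t-w),$$
and the stage cost is $(z^{t+1})^2$. The state space is compact and the cost does not involve the noise. The only departure from (SOC) is that the noise enters the transition.

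Each stock level has variance at most $1-\beta$. Taking $w=\mu$ shows that the optimal value lies in $[0,1]$ for every noise distribution. The expected regret of any method is
$$
\mathbb E[(w-\mu)^2]\sum_{j\ge1}\beta^j(1-\beta^j)^2,
$$
and the sum is asymptotic to $1/(3(1-\beta))$ as $\beta\to1$. Every estimator of $\mu$ from $2N$ observations has worst-case mean squared error at least of order $1/N$. Hence no method has regret bounded uniformly in $\beta$. ∎

## 5. Revenue Optimization With Stochastic Prices

We now consider the instance analysed and simulated by Keehan et al. (2025). Starting from $x^1=1$, a merchant solves

$$
\text{maximize}\quad\mathbb E\Big[\sum_{t=1}^\infty\beta^{t-1}\Big(p^t(x^t-x^{t+1})-\tfrac12(x^{t+1})^2\Big)\Big]\quad\text{subject to}\quad 0\le x^{t+1}\le x^t. \tag{ROSP}
$$

After a change of sign this is a standard case of (SOC). For a price distribution $Q$, write
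$$\pi_Q(s)=\mathbb E_Q(p-s)_+,\qquad \gamma_Q(s)=\beta\pi_Q(s)-(1-\beta)s.$$
By their Proposition 2, the feedback policy of a finitely supported model $Q$ is $x^{t+1}=\min\{x^t,\ell_Q(p^t)\}$, where $\ell_Q$ is the projection of $\gamma_Q$ onto $[0,1]$. Let $F$ be the distribution function of $P$, and put $\bar F=1-F$.

**Proposition 2.** *For every $\beta\in(0,1)$, (ROSP) satisfies Assumption 2 with $K=1/2$. If $P\in\mathcal P_2$ has no atoms and $\ell:\mathbb R\to[0,1]$ is nonincreasing, then the policy $x^{t+1}=\min\{x^t,\ell(p^t)\}$ has expected revenue*

$$
\mathbb E_P[p]+\mathbb E_P\bigg[\frac{\gamma_P(p)\ell(p)-\frac12\ell(p)^2}{(1-\beta F(p))^2}\bigg]. \tag{3}
$$

The denominator shows how feedback magnifies errors in the target inventory at high prices. It leads to an exact criterion for divergence.

**Theorem 4.** *Let $P\in\mathcal P_2$ have no atoms, let $\bar F(0)>0$, and fix $N$. As $\beta\to1$, the expected revenue of feedback SDP stays bounded if*

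$$
\mathbb E\bigg[\frac{\min\{(p'-p)_+,1\}^2}{\bar F(p)^2}\bigg]<\infty,\qquad p,p'\sim P\text{ independent}, \tag{4}
$$

*and tends to $-\infty$ otherwise. For normal, exponential, and lognormal prices it tends to $-\infty$, while the expected revenue of MPC stays bounded if $N\ge2$. For Pareto prices the expected revenues of both methods tend to $-\infty$.*

The exponential case is due to Keehan et al. (2025), who suggested that the lognormal case might behave similarly. The normal case shows that neither skewness nor a heavy tail is needed. Pareto prices with tail index above $a$ show that both methods have infinite worst-case expected regret on the class of Theorem 2.

Condition (4) does not involve $N$, so no fixed sample size protects feedback SDP when it fails. Matching changes this conclusion.

**Corollary 1.** *Suppose that $P$ has no atoms and has a finite moment of some order greater than $2$. There are $N_0$ and $\beta_0<1$ such that, for all $N\ge N_0$ and $\beta\in[\beta_0,1)$, matched SDP with $\delta=0$ has higher expected revenue on (ROSP) than MPC using the same $2N-1$ samples.*

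## 6. Discussion

For concave objective uncertainty, the unbounded advantage of MPC over SDP comes from executing the SDP solution by feedback. The sample-based solution already contains enough information to attain the minimax rate. Matching recovers this performance by holding the dynamics fixed, so that sampling error affects only the costs attached to decisions. Example 2 shows that the distinction between objective and constraint uncertainty persists when all methods are allowed.

The results have limits. The path law in Theorem 1 is averaged over the pool, as with marginal validity in conformal prediction, although the initial pool may be empty. The optimality in that theorem is among implementations that preserve the path law, and feedback may be better on a particular problem. Theorem 2 is a worst-case statement, and its logarithm at $2/m=1/2-1/a$ may be removable. Finally, the proofs use independent and identically distributed noise, so serially dependent prices would need further argument.

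## Appendix A. Proof of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Under any policy, $\xi^t$ is independent of $X^t$. If the path law is $\kappa$, the conditional law of $(x^{t+1},\xi^t)$ given $X^t$ is therefore a coupling of $\kappa_t$ and $Q$. Hence the cost is at least $J(\kappa,Q)$.

Conversely, draw $x^{t+1}$ from $\lambda(\cdot\mid\xi^t)$, where $\lambda$ is optimal for $\tau(x^t,\kappa_t,Q)$. This policy has path law $\kappa$ and cost $J(\kappa,Q)$. ∎

**Proof of Theorem 1.** Write $n=M+t$, and regard $R_0$ as a constant. We first record an observation about any policy that uses the pool.

> $(*)$ If $X^t$ is independent of $R_{n-1}$, then $X^t$ is independent of $R_n$, and the conditional law of $\xi^t$ given $(X^t,R_n)$ is $R_n$.

Indeed, $\xi^t$ is independent of $(X^t,R_{n-1})$. So $X^t$ is independent of the pair $(R_{n-1},\xi^t)$, and hence of $(R_n,\xi^t)$. By exchangeability, the conditional law of $\xi^t=\zeta_n$ given $R_n$ is $R_n$. This proves $(*)$.

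*Part 1.* We show by induction that $X^t$ has the law prescribed by $\kappa$ and is independent of $R_{n-1}$. This holds for $t=1$, since $x^1$ is fixed.

Suppose it holds at stage $t$. The coupling $\lambda$ is a function of $(X^t,R_n)$ and has second marginal $R_n$. By $(*)$, the conditional law of $(x^{t+1},\xi^t)$ given $(X^t,R_n)$ is $\lambda$. In particular, the conditional law of $x^{t+1}$ is $\kappa_t(\cdot\mid X^t)$, which does not involve $R_n$. Since $X^t$ is independent of $R_n$, so is $X^{t+1}$, and it has the required law.

*Part 2.* The formula for the stage cost follows from the same conditional law. Mixing couplings shows that $\tau(x,\nu,\cdot)$ is convex. The distribution $R_n$ is the average of the empirical distributions of all subsamples of size $M+1$, so
$$\mathbb E[\tau(x,\nu,R_n)]\le\mathbb E[\tau(x,\nu,R_{M+1})]$$
for fixed $x$ and $\nu$. Independence and summation over $t$ give the bound. All sums converge absolutely by Assumption 1.

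*Part 3.* We use the completeness argument of Halmos (1946) and Basu (1955). For the competing policy and a Borel set $B\subseteq\mathcal X^{t+1}$, let $g(z_1,\dots,z_n)$ be the probability that $X^{t+1}\in B$ when the observations are $z_1,\dots,z_n$. Write $\kappa(B)$ for the probability of this event under $\kappa$.

Fix any $z_1,\dots,z_n$. Applying the hypothesis to distributions with weights proportional to $q_j$ at $z_j$ gives
$$
\sum_{j_1,\dots,j_n}q_{j_1}\cdots q_{j_n}\,g(z_{j_1},\dots,z_{j_n})=\kappa(B)\,(q_1+\dots+q_n)^n\qquad\forall q\ge0 .
$$
Compare the coefficients of $q_1\cdots q_n$. The average of $g$ over all orderings of $z_1,\dots,z_n$ equals $\kappa(B)$. Hence, under every $P$, the history $X^{t+1}$ has the law prescribed by $\kappa$ and is independent of $R_n$.

This holds at every stage, so $(*)$ applies. Given $(X^t,R_n)$, the pair $(x^{t+1},\xi^t)$ thus has marginals $\kappa_t$ and $R_n$. Its conditional expected cost is at least $\tau(x^t,\kappa_t,R_n)$. Taking expectations and using part 2 completes the proof. ∎

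## Appendix B. Proof of Theorem 2

In this appendix, $C$ denotes constants depending only on $m$ and $a$.

**Lemma 1.** *Under Assumption 2, the mappings $A\mapsto J(\kappa,\operatorname{law}A)$ and $A\mapsto V(\operatorname{law}A)$ are concave on $L^2([0,1];\mathbb R^m)$. If $\mathbb E_P|\xi|^a<\infty$, then $\mathbb E[V(P_n)]\to V(P)$.*

**Proof.** Every coupling of $\nu$ and $\operatorname{law}A$ is the law of some pair $(y,A(u))$ with $y\sim\nu$ and $u$ uniform on $[0,1]$. Thus $\tau(x,\nu,\operatorname{law}A)$ is the infimum of $\mathbb E[\varphi(x,y,A(u))]$ over a set of laws of $(y,u)$ that does not depend on $A$. It is therefore concave in $A$. Sums, expectations, and infima preserve concavity, which gives the first claim.

By (2), the concave function $A\mapsto V(\operatorname{law}A)$ is bounded on balls, so it is continuous. Almost surely, $P_n\to P$ weakly and $\|P_n\|\to\|P\|$. Skorokhod's representation then gives variables with these laws that converge in $L^2$. Hence $V(P_n)\to V(P)$ almost surely. By (2) the variables $V(P_n)$ are bounded in $L^{a/2}$, so their expectations converge. ∎

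For $z\in(\mathbb R^m)^n$, let $Q_z$ be the empirical distribution of its entries. Put $\langle w,z\rangle=\frac1n\sum_iw_i\cdot z_i$ and $\|z\|=\|Q_z\|$. For finitely supported distributions on $\mathbb R^m$, let $\Gamma(\nu,Q)$ be the largest value of $\mathbb E[w\cdot\xi]$ over couplings of $w\sim\nu$ and $\xi\sim Q$. Define
$$
d(Q,Q')=\sup_{\|\nu\|\le1}|\Gamma(\nu,Q)-\Gamma(\nu,Q')|,
$$
where $\nu$ ranges over finitely supported distributions. The function $d$ is symmetric and satisfies the triangle inequality.

The next lemma removes the horizon from the analysis. It shows that a path law which is good in sample cannot have a cost that is very sensitive to the samples.

**Lemma 2.** *Let $f:(\mathbb R^m)^n\to\mathbb R$ be concave and invariant under permutations of the $n$ entries, with $f\ge-K(1+\|\cdot\|^2)$. If $f(z)\le2K(1+\|z\|^2)$, then for all $z'$,*
$$
f(z')\le f(z)+6K(1+\|z\|)\,d(Q_z,Q_{z'}).
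$$

**Proof.** Let $w$ be a supergradient of $f$ at $z$, and put $\rho=1+\|z\|$. If $w\ne0$, then
$$
\rho\|w\|\le f(z)-f\big(z-\rho w/\|w\|\big)\le2K\rho^2+K\big(1+(2\rho-1)^2\big)\le6K\rho^2 .
$$
So $\|w\|\le6K\rho$.

For every permutation $\sigma$ we have $f(z')\le f(z)+\langle w,z'_\sigma-z\rangle$. Taking $z'=z$ shows that $\langle w,z\rangle=\min_\sigma\langle w,z_\sigma\rangle$. Minimizing over $\sigma$ and using Birkhoff's theorem therefore gives
$$
f(z')-f(z)\le\Gamma(Q_{-w},Q_z)-\Gamma(Q_{-w},Q_{z'})\le\|w\|\,d(Q_z,Q_{z'}).\qquad∎
$$

It remains to estimate $d$. It is closely related to the convex-order projection distances for which Kim et al. (2024) obtain rates of order $N^{-1/m}$. Our interpolation step adapts an argument of Peyre (2018), and the use of convex-function entropy follows Chizat et al. (2020).

We need the following theorem of Bronshtein (1976). The convex, $1$-Lipschitz functions from $[-1,1]^m$ to $[-1,1]$ have an $\eta$-net in the supremum norm with at most $\exp(C_m\eta^{-m/2})$ elements.

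**Lemma 3.** *Fix $z_1,\dots,z_{2N}\in\mathbb R^m$ with empirical distribution $\bar Q$, and put $s=(\mathbb E_{\bar Q}|\xi|^a)^{1/a}$. Select one point from each pair $(z_i,z_{N+i})$ by independent fair coins, and let $Q$ be the empirical distribution of the selected points. Then $\mathbb E[d(Q,\bar Q)]\le Cs\,\varepsilon_N$.*

**Proof.** By homogeneity we may take $s=1$. Put $n=2N$. For a convex $g:\mathbb R^m\to\mathbb R$, let $|\partial g(z)|$ be the least norm of a subgradient at $z$. Let $\mathcal G$ be the set of such $g$ with $\mathbb E_{\bar Q}|\partial g|^2\le1$, and set
$$
Z=\sup_{g\in\mathcal G}\big|\mathbb E_Qg-\mathbb E_{\bar Q}g\big|.
$$

*Step 1: Reduction to $Z$.* Let $\nu$ have weights $\nu_k$ at points $w_k$, with $\|\nu\|\le1$. Put $Q_r=(1-r)\bar Q+rQ$ for $r\in[0,1]$. Linear programming duality gives
$$
\Gamma(\nu,Q_r)=\min_h\Big\{\sum_k\nu_kh_k+\mathbb E_{Q_r}g_h\Big\},\qquad g_h(z)=\max_k\{w_k\cdot z-h_k\}.
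$$
This is a continuous, piecewise linear function of $r$. Where it is differentiable, its derivative is $\mathbb E_Qg_h-\mathbb E_{\bar Q}g_h$ for any optimal $h$.

By complementary slackness, an optimal coupling charges only pairs $(w_k,z)$ with $w_k\in\partial g_h(z)$. Therefore
$$
(1-r)\,\mathbb E_{\bar Q}|\partial g_h|^2\le\mathbb E_{Q_r}|\partial g_h|^2\le\|\nu\|^2\le1 .
$$
The derivative is thus at most $(1-r)^{-1/2}Z$ in absolute value. Integrating over $r$ gives $d(Q,\bar Q)\le2Z$.

*Step 2: Decomposition into sparse vectors.* For $0\le j\le j_*=\lfloor\log_2n\rfloor$, put
$$r_j=2^{(j+2)/a},\qquad L_j=2^{(j+2)/2},\qquad k_j=n2^{-j}.$$
Given $g\in\mathcal G$, let
$$
I_j=\{i:\ |z_i|\le r_j,\ |\partial g(z_i)|\le L_j\}.
$$
These sets increase with $j$. By Markov's inequality, $I_j$ omits at most $n2^{-j-1}$ indices. Thus $I_0$ is nonempty and $I_{j_*}$ contains every index. Subtract a constant from $g$ so that $g(z_{i_0})=0$ for some $i_0\in I_0$.

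Let $g_j$ be the maximum of the supporting affine functions of $g$ at the points $z_i$, $i\in I_j$, using least-norm subgradients. It is convex and $L_j$-Lipschitz, and agrees with $g$ at those points. Define $u_j\in\mathbb R^n$ by
$$u_j(i)=g_j(z_i)\,\mathbf 1\{|z_i|\le r_j\},\qquad u_{-1}=0 .$$
Then $(g(z_i))_i=\sum_{j=0}^{j_*}(u_j-u_{j-1})$.

Let $U_j$ be the set of vectors $u_j-u_{j-1}$ obtained as $g$ varies, and put $B_j=L_jr_j$. This set has three properties.

- Each vector has at most $k_j$ nonzero entries, since for $j\ge1$ it vanishes on $I_{j-1}$.
- Its entries are bounded by $CB_j$, since $g_j(z_{i_0})=0$.
- For each $l\ge0$, the set has a $B_j2^{-l}$-net in the supremum norm with at most $\exp(C2^{lm/2})$ elements, all belonging to $U_j$.

For the third property, apply Bronshtein's theorem to $g_j$ and $g_{j-1}$ on the cubes of half-widths $r_j$ and $r_{j-1}$. Then replace each net point by a nearby element of $U_j$, which changes only the constant.

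*Step 3: Chaining.* Let $\sigma_i\in\{-1,1\}$ record the coins, and put $S(u)=\sum_{i\le N}\sigma_i\big(u(i)-u(N+i)\big)$. Then
$$Z\le\frac1n\sum_{j}\sup_{u\in U_j}|S(u)|.$$
For a finite set $W$, the sub-Gaussian maximal inequality gives
$$\mathbb E\max_{u\in W}|S(u)|\le C\max_{u\in W}|u|\sqrt{\log(2\,\#W)} .$$

Approximate $u\in U_j$ successively by the nets at levels $0,\dots,l_*$, starting from the zero vector. The increment at level $l$ has at most $2k_j$ nonzero entries, so its Euclidean norm is at most $CB_j2^{-l}\sqrt{k_j}$. It takes at most $\exp(C2^{lm/2})$ values. The final remainder contributes at most $2k_jB_j2^{-l_*}$ to $|S(u)|$. Hence
$$
\mathbb E\sup_{u\in U_j}|S(u)|\le CB_j\Big(\sqrt{k_j}\sum_{l=0}^{l_*}2^{l(m/4-1)}+k_j2^{-l_*}\Big).
$$
With $l_*=\lceil(2/m)\log_2k_j\rceil$, this is at most $CB_j\psi(k_j)$, where
$$\psi(k)=\sqrt k\,\log(2k)\ \text{ for }m\le4,\qquad \psi(k)=k^{1-2/m}\ \text{ for }m\ge5 .$$

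Put $\alpha=1/2-1/a$. Since $B_j\le C(n/k_j)^{1-\alpha}$,
$$
\mathbb EZ\le Cn^{-\alpha}\sum_{j=0}^{j_*}k_j^{\alpha-1}\psi(k_j).
$$
The numbers $k_j$ form a geometric sequence in $[1,n]$. For $m\le4$ the sum is bounded, because $\alpha<1/2$. For $m\ge5$ it equals $\sum_jk_j^{\alpha-2/m}$. This is at most $C$, $C\log n$, or $Cn^{\alpha-2/m}$ according as $\alpha$ is below, equal to, or above $2/m$. In every case $\mathbb EZ\le C\varepsilon_N$. ∎

**Proof of Theorem 2.** Let $\kappa\in\mathcal L$ be the in-sample path law. Conditionally on the first $N$ samples, Theorem 1 shows that the out-of-sample path law is $\kappa$. It also bounds the expected cost by $\mathbb E[J(\kappa,P_N')]$, where $P_N'$ is an independent copy of $P_N$.

For any $n$, take $2n$ independent samples. Let $P_n$ and $P_n'$ be the empirical distributions of the two halves, and put $s_n=(\mathbb E_{P_{2n}}|\xi|^a)^{1/a}$. Swapping corresponding samples of the two halves at random preserves their joint law and leaves $s_n$ unchanged. Since $\mathbb E[s_n^a]\le1$, Lemma 3 gives

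$$
\mathbb E\big[(1+s_n)\,d(P_n,P_{2n})\big]\le C\varepsilon_n\,\mathbb E[s_n+s_n^2]\le C\varepsilon_n. \tag{5}
$$

The same holds for $P_n'$. Note also that $\|P_{2n}\|\le s_n$ and $\|P_n\|\le\sqrt2\,s_n$.

By Proposition 1, $J(\kappa,\cdot)\ge V(\cdot)$ and
$$J(\kappa,P_N)\le V(P_N)+\delta\le2K(1+\|P_N\|^2).$$
So Lemmas 1 and 2 apply to $f(z)=J(\kappa,Q_z)$, for every realisation of the samples. They give
$$
J(\kappa,P_N')\le V(P_N)+\delta+6K(1+\|P_N\|)\,d(P_N,P_N').
$$
The triangle inequality and (5) now yield

$$
\mathbb E[J(\kappa,P_N')]\le\mathbb E[V(P_N)]+\delta+CK\varepsilon_N. \tag{6}
$$

Next apply Lemma 2 to $f(z)=V(Q_z)$ on $(\mathbb R^m)^{2n}$. Let $z$ list all $2n$ samples, and let $z'$ list each of the first $n$ twice. By (5),
$$\mathbb E[V(P_n)]\le\mathbb E[V(P_{2n})]+CK\varepsilon_n .$$
Sum over $n=N,2N,4N,\dots$, using Lemma 1 and $\sum_{l\ge0}\varepsilon_{2^lN}\le C\varepsilon_N$. This gives $\mathbb E[V(P_N)]\le V(P)+CK\varepsilon_N$, which together with (6) proves the theorem. ∎

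## Appendix C. Proof of Theorem 3

We give one problem for each of the two exponents. In both, the first decision is irreversible and can depend on only $2N$ observations, namely the samples and $\xi^1$.

*The exponent $\alpha=1/2-1/a$.* Put $n=4N$ and $\beta=1-1/n$, and let $p$ be the first coordinate of $\xi$. At stage 1 the controller either quits or pays a fee $G/2$, where $G=n^{-\alpha}\beta/(1+\beta)$. After paying, it may wait at no cost and stop at any later stage $t$, receiving $n^{-1/2}p^t$. For every $Q$,
$$
0\ge V(Q)\ge-n^{-1/2}\,\mathbb E\sup_t\beta^{t-1}|p^t|\ge-\frac{\|Q\|}{\sqrt{n(1-\beta^2)}}\ge-\|Q\| .
$$
So (2) holds with $K=1$.

Let $P^{(0)}$ be the point mass at the origin. Let $P^{(1)}$ put mass $1/n$ at $(n^{1/a},0,\dots,0)$ and the rest at the origin. Both satisfy the moment bound. Under $P^{(1)}$, stopping at the first nonzero price earns
$$n^{-\alpha}\sum_{j\ge1}\frac{\beta^j(1-1/n)^{j-1}}{n}=G .$$
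Thus paying loses $G/2$ under $P^{(0)}$, and quitting loses at least $G/2$ under $P^{(1)}$.

Let $q$ be the probability that the method pays when all $2N$ observations are zero. Under $P^{(1)}$ this event has probability $(1-1/n)^{2N}\ge1/2$. The two expected regrets are at least $qG/2$ and $(1-q)G/4$. One of them is at least $G/6\ge cN^{-\alpha}$.

*The exponent $2/m$.* Put $n=16N$ and $\beta=1/2$. Choose points $z_1,\dots,z_n$ in the unit ball with pairwise distances at least $h=c_mN^{-1/m}\le1$. At stage 1 the controller chooses a set $S\subseteq\{1,\dots,n\}$ of size $n/2$. At stage 2 it chooses an index $j$, receives
$$
z_j\cdot\xi-\tfrac12|z_j|^2+\tfrac12h^2\,\mathbf 1\{j\in S\},
$$
and stops. This reward is at most $1+|\xi|$ in absolute value, so (2) holds with $K=1$.

When $\xi=z_i$, the first two terms equal $\frac12|z_i|^2-\frac12|z_i-z_j|^2$. The best reward is therefore $\frac12|z_i|^2+\frac12h^2\mathbf 1\{i\in S\}$.

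Let $P$ be uniform on $\{z_i:i\in T\}$, where $\#T=n/2$. Choosing $S$ incurs regret at least
$$\frac{h^2}{4}\Big(1-\frac{\#(S\cap T)}{n/2}\Big).$$
Draw $T$ uniformly at random. The observations reveal at most $n/8$ of its elements. Given the observations, each other index belongs to $T$ with probability at most $1/2$. Hence $\mathbb E[\#(S\cap T)]\le n/8+n/4$, and for some $T$ the expected regret is at least $h^2/16\ge cN^{-2/m}$.

Using the problem with the smaller exponent proves the theorem. ∎

## Appendix D. Proof of Proposition 2

**Lemma 4.** *Let $Z^1,Z^2,\dots$ be identically distributed and integrable, each independent of the past, and let $T$ be a stopping time. If $r\ge0$ and $\mathbb E(Z^1-r)_+\le k$, then*
$$
\mathbb E\Big[\beta^{T-1}Z^T-k\sum_{t<T}\beta^{t-1}\Big]\le r+k,
$$
*where the first term is zero when $T=\infty$.*

**Proof.** We have $\beta^{T-1}Z^T\le r+\sum_{t\le T}\beta^{t-1}(Z^t-r)_+$. The event $\{T\ge t\}$ is independent of $Z^t$. So the sum has expectation at most
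$$k\sum_{t\ge1}\beta^{t-1}\Pr(T\ge t)\le k+k\sum_{t\ge1}\beta^{t-1}\Pr(T>t).\qquad∎$$

**Proof of Proposition 2.** For $u\in(0,1]$, let $T_u=\min\{t:x^{t+1}<u\}$ be the stage at which the marginal unit $u$ is sold. The revenue of any policy is

$$
\int_0^1\Big(\beta^{T_u-1}p^{T_u}-u\sum_{t<T_u}\beta^{t-1}\Big)du. \tag{7}
$$

Apply Lemma 4 with $k=u$ and $r(u)=\min\{r\ge0:\pi_Q(r)\le u\}$. Since
$$\int_0^1r(u)\,du\le\int_0^\infty\pi_Q(s)\,ds\le\tfrac12\|Q\|^2,$$
the optimal revenue is at most $\frac12(1+\|Q\|^2)$. Selling at once earns $\mathbb E_Q[p]\ge-\frac12(1+\|Q\|^2)$. The cost is affine in the price, so Assumption 2 holds with $K=1/2$.

Under the target $\ell$, unit $u$ is kept while $\ell(p^t)\ge u$, that is, while the price is below some threshold $r\in[-\infty,\infty]$. As in Lemma 4 of Keehan et al. (2025), its expected contribution to (7) is
$$
W_u(r)=\frac{\mathbb E_P[p\,\mathbf 1\{p>r\}]-uF(r)}{1-\beta F(r)} .
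$$
Since $F$ is continuous, the quotient rule gives
$$dW_u(s)=\frac{\gamma_P(s)-u}{(1-\beta F(s))^2}\,dF(s).$$
Also $W_u(-\infty)=\mathbb E_P[p]$. The contribution of unit $u$ is therefore
$$
\mathbb E_P[p]+\mathbb E_P\bigg[\frac{(\gamma_P(p)-u)\,\mathbf 1\{\ell(p)\ge u\}}{(1-\beta F(p))^2}\bigg].
$$
Integrating over $u$ gives (3). ∎

## Appendix E. Proof of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Let $Q$ be the random model used by either method, and average (3) over the samples. Prices $s\le0$ make a contribution that is bounded uniformly in $\beta$, since there $1-\beta F(s)\ge\bar F(0)$ and $|\gamma_P(s)|\le\mathbb E_P|p|+|s|$.

For $s>0$, the target $\ell_Q(s)$ vanishes unless a sample exceeds $s$. Hence $\mathbb E[\ell_Q(s)]\le N\bar F(s)$. Using $1-\beta F\ge\max\{\bar F,1-\beta\}$ and the Cauchy–Schwarz inequality,
$$
\frac{|\gamma_P(s)|\,\mathbb E[\ell_Q(s)]}{(1-\beta F(s))^2}\le N\Big(\frac{\pi_P(s)}{\bar F(s)}+s\Big)=N\,\mathbb E_P[p\mid p>s]\le\frac{N\|P\|}{\sqrt{\bar F(s)}} .
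$$
The integral of this bound against $dF$ is at most $2N\|P\|$. So only the quadratic term in (3) can diverge.

For $s>0$, the ratio $\ell_Q(s)/(1-\beta F(s))$ is at most $\min\{\pi_Q(s),1\}/\bar F(s)$, and converges to it as $\beta\to1$. The expected revenue is therefore bounded if

$$
\int_0^\infty\frac{\mathbb E\big[\min\{\pi_Q(s),1\}^2\big]}{\bar F(s)^2}\,dF(s)<\infty. \tag{8}
$$

Otherwise it tends to $-\infty$, by Fatou's lemma.

*Feedback SDP.* With samples $p_1,\dots,p_N$,
$$
N^{-2}\min\{(p_1-s)_+,1\}^2\le\min\{\pi_Q(s),1\}^2\le\sum_{i=1}^N\min\{(p_i-s)_+,1\}^2 .
$$
So (8) is equivalent to (4).

For exponential, lognormal, and Pareto prices, and large $s$,
$$\mathbb E\min\{(p'-s)_+,1\}^2\ge\bar F(s+1)\ge c\bar F(s).$$
Then (4) fails because $\int dF/\bar F$ diverges at the upper end. For normal prices the same expectation is at least $s^{-2}\bar F(s+1/s)\ge cs^{-2}\bar F(s)$. The hazard rate $F'/\bar F$ is at least $cs$ for large $s$, so (4) fails because $\int^\infty ds/s=\infty$.

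*MPC.* Here $\pi_Q(s)=(\mu_N-s)_+$, so the numerator in (8) is at most $\Pr(\mu_N>s)$. Let $N\ge2$. If $\mu_N>s>0$, then either one sample exceeds $5s/4$ or two samples exceed $3s/4$. Hence
$$
\frac{\Pr(\mu_N>s)}{\bar F(s)}\le\frac{N\bar F(5s/4)+N^2\bar F(3s/4)^2}{\bar F(s)} .
$$
For normal and exponential prices this is $O(e^{-cs})$, and the hazard rate is $O(s)$. For lognormal prices it is $O(s^{-c})$, and the hazard rate is $O(s^{-1}\log s)$. In all three cases (8) holds.

For Pareto prices the numerator in (8) is at least $\bar F(N(s+1))\ge c\bar F(s)$, so (8) fails. ∎

**Proof of Corollary 1.** Let $\ell_P$ be the projection of $\gamma_P$ onto $[0,1]$. It maximizes the numerator in (3) pointwise, and a target $\ell$ lowers that numerator by at least $\frac12(\ell-\ell_P)^2$. The denominator is at most $1$. So, with $Q$ the point mass at the sample mean, the expected regret of MPC is at least $\frac12\mathbb E[(\ell_Q(p)-\ell_P(p))^2]$.

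Put $\mu=\mathbb E_P[p]$. As $N\to\infty$ and $\beta\to1$ jointly, bounded convergence shows that this lower bound tends to
$$
\tfrac12\,\mathbb E_P\Big[\big(\min\{(\mu-p)_+,1\}-\min\{\pi_P(p),1\}\big)^2\Big].
$$
The limit is positive. Indeed, since $P$ has no atoms, the event $\{p>\mu\}$ has positive probability and $\pi_P(p)>0$ almost surely. By Theorem 2 and Proposition 2, the expected regret of matched SDP tends to zero uniformly in $\beta$. ∎
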